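# Convergence and failure of the Heavy Ball scheme with vanishing friction under growth and flatness conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apidopoulos, Aujol, Dossal and Rondepierre proved decay rates for the Nesterov scheme with momentum $n/(n+b)$ on smooth convex functions that are flat of order $\beta$ and grow with order $p$. We ask whether such rates survive when the gradient is evaluated at the current iterate, as in the Heavy Ball scheme. For a unique minimizer and $p>\beta>2$, the answer is governed by $b_c=\frac{p(\beta+2)}{2\beta(\beta-2)}$. If $p\le 2\beta-2$ and $b>b_c$, every small enough step gives the decay exponent $\min\{\frac{2b\beta}{\beta+2},\frac{2p}{p-2}\}$, up to an arbitrarily small loss when these two numbers coincide. If $p>2\beta-2$ or $b<b_c$, the worst-case error does not even tend to zero, however small the step and the initial distance. This happens in dimension three, provided the growth constant is small compared with the Lipschitz constant of the gradient. If moreover $b\ge\frac{\beta+2}{2(\beta-2)}$, the failure is witnessed by a single non-convergent orbit.

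**Keywords:** Heavy Ball method, vanishing friction, growth condition, flatness condition, lower bound, Fermi acceleration

## 1 Introduction

Let $d\ge1$ and consider the problem

$$\min_{x\in\mathbb R^d}F(x),\tag{1.1}$$

where $F$ is convex, has an $L$-Lipschitz gradient and has a unique minimizer. We normalize so that the minimizer is $0$ and $F(0)=0$. Fix a step $\gamma>0$ and a friction parameter $b>0$, and put $\alpha_n=\frac n{n+b}$. Starting from $x_0=x_1$, the Nesterov scheme is

$$x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})-\gamma\nabla F\big(x_n+\alpha_n(x_n-x_{n-1})\big).\tag{1.2}$$

Apidopoulos, Aujol, Dossal and Rondepierre [1] study (1.2) under a flatness condition $H(\beta)$ and a growth condition $\mathcal L(p)$. Their Theorem 3.2 gives $F(x_n)=O(n^{-2p/(p-2)})$ when $p\ge\beta>2$, $b\ge\frac{\beta+2}{\beta-2}$ and $\gamma\le1/L$. The proof adapts the analysis in [2] of the equation of Su, Boyd and Candès [14],

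$$\ddot x+\frac bt\dot x+\nabla F(x)=0.\tag{1.3}$$

The same equation has a simpler discretization, namely Polyak's Heavy Ball scheme [12] with the same momentum:

$$x_{n+1}=x_n+\alpha_n(x_n-x_{n-1})-\gamma\nabla F(x_n).\tag{1.4}$$

Section 3.2 of [1] warns that two discretizations of one equation may behave differently. Flatness nevertheless suggests that the distinction should fade near the minimizer, where the oscillations become slow compared with the step.

We show how far this is true. In an explicit region of the parameters $(b,\beta,p)$, the scheme (1.4) with a small step has the rates of (1.3). Outside this region, and apart from boundary cases, no choice of step and no restriction on the initial distance gives any worst-case guarantee.

Section 2 describes the class of functions. Section 3 states the results and compares them with earlier work. Section 4 contains the main arguments, and Appendices A and B prove the lemmas.

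## 2 Geometry near the minimizer

We use the two conditions of [1]. Their constants are fixed here so that a worst case can be defined.

**Definition 2.1.** *Let $p\ge\beta>2$ and $L,K>0$. The class $\mathcal F=\mathcal F_d(\beta,p,L,K)$ consists of the convex functions $F:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $F(0)=0$ that satisfy, for $\|x\|\le1$,*

$$H(\beta):\ \ \beta F(x)\le\langle\nabla F(x),x\rangle,\qquad\qquad\mathcal L(p):\ \ F(x)\ge K\|x\|^p.$$

Convexity gives $F(x)\ge K\|x\|$ for $\|x\|\ge1$. We also have the standard bounds $\|\nabla F(x)\|^2\le2LF(x)\le2L\langle\nabla F(x),x\rangle$. Flatness improves them near the minimizer, although it does not make the Hessian small.

**Lemma 2.1.** *If $F\in\mathcal F$ and $\|x\|\le\frac12$, then*

$$\|\nabla F(x)\|^2\le2^{\beta-1}L\|x\|^{\beta-2}\langle\nabla F(x),x\rangle .$$

*Proof.* By $H(\beta)$, the ratio $F(y)/\|y\|^\beta$ is nondecreasing along rays in the unit ball, so $F(y)\le\frac L2\|y\|^\beta$ there. Let $x\ne0$, $g=\nabla F(x)$ and $y=2\langle g,x\rangle g/\|g\|^2$. Then $\|y\|\le2\|x\|$, and

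$$\langle g,x\rangle=\langle g,y-x\rangle\le F(y)\le\frac L2(2\|x\|)^{\beta-2}\,\frac{4\langle g,x\rangle^2}{\|g\|^2}.\qquad\square$$

Condition $H(\beta)$ is preserved by sums. It holds for convex functions that are homogeneous of degree at least $\beta$, and for $(\langle\nu,x\rangle-\ell)_+^\beta$ when $\ell\ge0$.

## 3 Main results and discussion

### 3.1 Main results

For the scheme (1.4) started from $x_0=x_1$, define

$$\mathrm{Err}_n(\gamma,R)=\sup\{F(x_n):F\in\mathcal F,\ \|x_0\|\le R\},$$

and set

$$r_b=\frac{2b\beta}{\beta+2},\qquad r_p=\frac{2p}{p-2},\qquad b_c=\frac{p(\beta+2)}{2\beta(\beta-2)}.$$

**Theorem 3.1.** *Let $2<\beta\le p\le2\beta-2$ and $b>b_c$. Put $r=\min\{r_b,r_p\}$ if $r_b\ne r_p$, and take any $r\in(0,r_p)$ otherwise. For every $R>0$ there are $\gamma_0,C>0$, independent of $d$, such that*

$$\mathrm{Err}_n(\gamma,R)\le C\,(n\sqrt\gamma)^{-r}\qquad\text{for all }n\ge1\text{ and }0<\gamma\le\gamma_0 .$$

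**Theorem 3.2.** *Let $2<\beta<p$ and $b>0$, and assume that $p>2\beta-2$ or $b<b_c$. Let $d=3$ and $K\le c_0L$, where $c_0>0$ depends only on $\beta$ and $p$. For every $\gamma>0$ and every $R>0$:*

1. *The sequence $\mathrm{Err}_n(\gamma,R)$ does not tend to $0$.*
2. *If in addition $b\ge\frac{\beta+2}{2(\beta-2)}$, there are $F\in\mathcal F$ and $x_0=x_1$ with $\|x_0\|\le R$ for which (1.4) satisfies $\limsup_nF(x_n)>0$.*

In the friction range of [1, Theorem 3.2], the two theorems give an exact answer.

**Corollary 3.1.** *Let $2<\beta<p$, $b\ge\frac{\beta+2}{\beta-2}$, $d=3$, $K\le c_0L$ and $R>0$. If $p\le2\beta-2$, then $\mathrm{Err}_n(\gamma,R)=O(n^{-2p/(p-2)})$ for all small $\gamma$. If $p>2\beta-2$, then for every $\gamma$ some $F\in\mathcal F$ has an orbit of (1.4) with $\|x_0\|\le R$ along which $F(x_n)\not\to0$.*

Indeed, in the first case $b>b_c$ and $r_b>r_p$.

*Remark 1.* Take the classical friction $b=3$ and flatness $\beta=3$. With a small step, (1.4) has the rate $n^{-18/5}$ when $3\le p<\frac{18}5$. It can fail to converge as soon as $p>\frac{18}5$.

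*Remark 2 (What is not claimed).* The function in Theorem 3.2 depends on $\gamma$ and $R$. We do not decide the case $b=b_c$ with $p\le2\beta-2$, the case $p=\beta$ with $b<b_c$, or the thresholds in dimensions one and two. For $b<\frac{\beta+2}{2(\beta-2)}$, the theorem asserts only that convergence is not uniform over the class.

### 3.2 Comments and relation with earlier work

**The Nesterov scheme.** The exponent $r_p$ of [1] was later obtained without flatness for larger $b$ [3], and it is sharp for (1.2) [17]. Under strong convexity or quadratic growth, (1.2) is faster than (1.3) [4, 16]. This is attributed to the Hessian damping hidden in the extrapolated gradient [13]. Theorem 3.2 shows that the extrapolation cannot be removed from [1]: our examples satisfy all the hypotheses made there on $F$ in the case $p\ge\beta>2$.

**The Heavy Ball scheme.** With constant parameters, the Heavy Ball method can cycle on smooth strongly convex functions [8, 6]; see also [11]. On general smooth convex functions, Ghadimi, Feyzmahdavian and Johansson [5] obtain $O(1/n)$ with momentum tending to one and steps tending to zero. The preprint [7] obtains acceleration by tuning the parameters to bounds on higher derivatives and on the initial error.

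Theorem 3.1 uses a fixed step and no higher derivatives, and its exponent can exceed $2$. Theorem 3.2 does not follow from the known cycles. Those can be shrunk by scaling because the strongly convex class is scale invariant, whereas here small orbits are slow and, by Theorem 3.1, often harmless. To our knowledge, neither threshold was previously known for (1.4).

**The continuous setting.** The exponents $r_b$ and $r_p$ are those found for (1.3) in [2, 9]. The hypotheses of Theorem 3.1 can be written as

$$r_p\ge\frac p{\beta-2},\qquad r_b>\frac p{\beta-2}.$$

They compare two effects. Friction removes a fraction of order $1/n$ of the energy at each step. By Lemma 2.1, discretization adds on average a fraction of order at most $\gamma\|x_n\|^{\beta-2}\lesssim\gamma F(x_n)^{(\beta-2)/p}$. Theorem 3.2 says that this crude comparison is sharp.

## 4 Asymptotic analysis

### 4.1 Outline of the proofs

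For Theorem 3.1 we use a Lyapunov energy of the kind used in [14, 2, 1]. Lemma 2.1 absorbs the discretization error as long as the energy stays below a decreasing barrier.

The examples of Theorem 3.2 have coordinates $x=(y,z)$, with $y=(u,w)\in\mathbb R^2$. They are built in three stages.

1. The variable $y$ loses energy as slowly as the class allows, while $z$ rests at $0$.
2. At a late time, $y$ touches a wall exactly once and sets $z$ in motion.
3. From then on, $z$ bounces between two steep walls. The speed gained at a bounce depends on the arrival time modulo one step, as in the Fermi–Ulam model [15]. For a suitable position of one wall, these gains offset the friction forever.

### 4.2 The Lyapunov energy

Write $v_n=x_n-x_{n-1}$, $g_n=\nabla F(x_n)$ and $s_n=\frac1{n+b}$. For $\sigma\in\{1,\beta\}$, let $\lambda=\frac{2b}{\sigma+2}$ and

$$H_n=F(x_{n-1})+\frac{\alpha_n}{2\gamma}\|v_n\|^2,\qquad J_n=\frac{\langle x_n,v_n\rangle}\gamma,\qquad E_n=H_n+\lambda s_nJ_n .$$

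Until the end of Section 4.3.1, constants $C$ do not depend on $n$, $\gamma$, $d$ or $F\in\mathcal F$. On a fixed sublevel set we have $\|x\|\le CF(x)^{1/p}$. Since $\frac12+\frac1p=1-\fr1{r_p}$, it follows that

$$\frac{|J_n|}n\le C\Big(\frac{H_n^{1-1/r_p}}{n\sqrt\gamma}+\frac{H_n}n\Big)\tag{4.1}$$

as long as $H_n$ is below a fixed bound.

**Lemma 4.1.** *Let $F\in\mathcal F$. Along (1.4),*

$$\big(1-(1+b)\gamma L\big)H_{n+1}\le H_n.\tag{4.2}$$

*Put $\theta_n=\gamma n$ if $\sigma=1$. If $\sigma=\beta$, put $\theta_n=\gamma n\|x_n\|^{\beta-2}$ and assume $\|x_n\|\le\frac12$. Whenever $\theta_n$ is below a small constant,*

$$(1+\lambda\sigma s_{n+1})E_{n+1}\le E_n+\frac Cn\Big(\theta_nH_{n+1}+\frac{|J_n|+|J_{n+1}|}n\Big).\tag{4.3}$$

**Lemma 4.2 (Barrier).** *Fix $\eta>0$ and $\rho$ in one of two ways:*

- *(a) $\frac p{\beta-2}\le\rho\le r_p$, $\rho<r_b$ and $3\eta\le2^{-p}K$;*
- *(b) $\rho=\min\{1,b/3\}$, with $\eta$ arbitrary.*

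*There is $\epsilon_0>0$ with the following property. Suppose that (1.4) holds for $n\ge m$ with $F\in\mathcal F$, and that*

$$\gamma m\le\epsilon_0,\qquad\gamma m^2\ge1/\epsilon_0,\qquad H_m\le\eta/2.$$

*Then $H_n\le2\eta(m/n)^\rho$ for all $n\ge m$ in case (a), and for $m\le n\le\epsilon_0/\gamma$ in case (b).*

### 4.3 Proofs

#### 4.3.1 Proof of Theorem 3.1

Put $t_n=n\sqrt\gamma$. We have $H_1\le LR^2/2$. By (4.2), $H_n\le LR^2$ on any fixed range $t_n\le T_1+1$ once $\gamma$ is small.

Take $T_1$ large, and apply Lemma 4.2(b) with $\eta=2LR^2$ and $m=\lceil T_1/\sqrt\gamma\rceil$. For $T_2$ large and $\gamma$ small, this gives $H_{m'}\le2^{-p}K/6$ at $m'=\lceil T_2/\sqrt\gamma\rceil$. Lemma 4.2(a), started at $m'$, then yields

$$H_n\le Ct_n^{-\rho}\qquad(n\ge1)\tag{4.4}$$

for any fixed $\rho$ allowed in (a). Since $F(x_n)\le H_{n+1}$, this proves the theorem when $r_b\ge r_p$.

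Now let $r_b<r_p$. By (4.1) and (4.4), for $n\ge m'$ the remainder in (4.3) with $\sigma=\beta$ is at most

$$\frac Cn\,t_n^{-\rho}\Big(t_n^{1-\rho(\beta-2)/p}+t_n^{\rho/r_p-1}\Big).$$

Both exponents in the parentheses are negative at $\rho=r_b$. So for $\rho$ close to $r_b$, the remainder is at most $Cn^{-1}t_n^{-r_b-\epsilon}$ with $\epsilon>0$. Multiply (4.3) by $\prod_{i=m'+1}^n(1+r_bs_i)\asymp t_n^{r_b}$ and sum over $n$. This gives $E_n\le Ct_n^{-r_b}$. By (4.1), the same bound holds for $H_n$. $\square$

#### 4.3.2 Proof of Theorem 3.2

From now on $\gamma$ is fixed, and constants may depend on it. Put $c=C_0\gamma K$, where $C_0=C_0(p)$ is large. The examples have the form

$$\gamma F(u,w,z)=f(u,w)+\psi(z)+\varepsilon\big(\langle\bar\nu,x\rangle-\bar\ell\big)_+^\beta,\tag{4.5}$$

with $\|\bar\nu\|\le2$, $\bar\ell>0$ and $0\le\varepsilon\le c$. The first term is either

$$f=\tfrac cp\big(|u|^p+2|w|^p\big)\tag{4.6}$$

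or

$$f=\tfrac cq\big(u^2+\kappa w^2\big)^{q/2},\qquad\beta<q<p,\quad1\le\kappa\le q-1.\tag{4.7}$$

The second term is $\psi_0(z)=\frac cp|z|^p$, or a function supplied by the next lemma. An *orbit of* $f$, or of $\psi$, means a solution of (1.4) for that function with unit step.

**Lemma 4.3 (Trap).** *Let $p>\beta>2$ and $b,c>0$. There is $\epsilon>0$ with the following property. Let $N\ge1$, $0<B\le A/2$, $|z_N|\le B$ and $v=z_N-z_{N-1}>0$ satisfy*

$$\max\Big\{A,\ \frac{A^p}{v^2},\ \frac{v^2}{B^\beta},\ \frac A{Nv},\ \frac1{NA^{\beta-2}}\Big\}\le\epsilon.\tag{4.8}$$

*Then there is $\psi\in\mathcal F_1(\beta,p,cp,c/p)$, equal to $\psi_0$ on $[-B,A]$, whose orbit $(z_n)_{n\ge N}$ stays in $[-2B,2A]$ and exceeds $A$ infinitely often.*

Each term of (4.5) is built from convex functions of a linear form or of a norm. We continue these one-variable functions affinely beyond the values needed on the unit ball. Then $F\in\mathcal F$ whenever $K\le c_0L$, with $c_0=c_0(\beta,p)$ small.

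It is enough to treat two cases:

- **(I)** $p>2\beta-2$ and $b\ge\frac{p+2}{p-2}$;
- **(II)** $\beta<p\le2\beta-2$ and $b<b_c$.

Indeed, if $p>2\beta-2$ and $b<\frac{p+2}{p-2}$, then $b<\frac\beta{\beta-2}<\frac{(\beta-1)(\beta+2)}{\beta(\beta-2)}$. Case (II) then applies to the smaller class with growth order $2\beta-2$.

**Case (I): the growth is too weak.**

Let $\hat f=f/c$, with $f$ from (4.6). Let $Y$ solve (1.3) for $\hat f$, starting from rest at $(1,1)$. By Lemma B.2(b), $Y(t)=(\varphi(t),\varphi(\sqrt2t))$ with $\varphi$ strictly decreasing, and $Y,\dot Y\to0$.

For $\nu$ near $(1,-1)$, the maximum of $\langle\nu,Y(t)\rangle$ is positive and exceeds the initial value. Choose such a $\nu$ at which the support function of the closure of the curve is differentiable. Since $Y$ is injective, the maximum is attained at a single time $t_*>0$.

Fix a small $\Delta>0$. There are $\delta>0$ and $\ell\in[3\delta,\langle\nu,Y(t_*)\rangle)$ such that

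$$\langle\nu,Y(t)\rangle\le\ell-3\delta\qquad\text{for }|t-t_*|\ge\Delta .$$

Let $(Y_\Lambda,Z_\Lambda)$ solve (1.3) from rest at $(1,1,0)$ for the potential

$$\Phi(Y,Z)=\hat f(Y)+\frac{|Z|^p}p+\Lambda\big(\langle\nu,Y\rangle-Z-\ell\big)_+^\beta .$$

As $\Lambda\downarrow0$, we have $Y_\Lambda\to Y$ in $C^1$ on bounded intervals, $Z_\Lambda=O(\Lambda)$, and

$$t^b\dot Z_\Lambda(t)=\Lambda\beta\int_0^ts^b\big(\langle\nu,Y(s)\rangle-\ell\big)_+^{\beta-1}\,ds+o(\Lambda).$$

Put $t_1=t_*+\Delta$ and $V=\dot Z_\Lambda(t_1)$. Then $V\asymp\Lambda$, and $|Z_\Lambda|\le3\Delta V$ on $[0,t_1]$.

Now take $\gamma F(x)=cU^p\Phi(x/U)$ and $x_0=(U,U,0)$, with $U$ small. This function has the form (4.5), with $\varepsilon=c\Lambda U^{p-\beta}$. The sequence $x_n/U$ solves (1.4) for $\Phi$ with step $h^2=cU^{p-2}$. Set

$$N=\lceil t_1/h\rceil,\qquad B=4\Delta VU,\qquad A=2B.$$

By Lemma B.1(a), as $U\to0$ we have $|z_n|\le B$ for $n\le N$, and $v=z_N-z_{N-1}\sim VUh$. Therefore

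$$\frac A{Nv}\to\frac{8\Delta}{t_1},\qquad\frac{A^p}{v^2}\to\frac{(8\Delta)^pV^{p-2}}c,\qquad\frac{v^2}{B^\beta}\asymp U^{p-\beta},\qquad\frac1{NA^{\beta-2}}\asymp U^{p/2-\beta+1}.$$

So (4.8) holds if we choose $\Delta$, then $\Lambda$, then $U$ small enough. The last ratio is where $p>2\beta-2$ is used.

For $n\ge N$, continue $y_n$ as an orbit of $f$ alone. We claim that, for $\Lambda$ and then $U$ small,

$$\langle\nu,y_n\rangle\le(\ell-2\delta)U\qquad(n\ge N).$$

On any fixed range $t_1\le nh\le t_2+1$, this follows from Lemma B.1 and continuous dependence. If $t_2$ is large, the energy of $Y$ at $t_2$ is as small as we wish. Apply Lemma 4.2(a) to $\hat f$, with flatness and growth orders both equal to $p$, with $\rho=\frac p{p-2}$ and with step $h^2$. It keeps $y_n/U$ as close to $0$ as we wish for $nh\ge t_2$. This proves the claim.

Replace $\psi_0$ by the function $\psi$ of Lemma 4.3. The orbit up to time $N$ is unchanged. For $\Lambda$ small we have $2B\le\delta U$. By induction, the last term of (4.5) then vanishes at $x_n$ for every $n\ge N$, so $y$ and $z$ evolve separately. Hence $z_n>A$ infinitely often, and both assertions of the theorem follow.

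**Case (II): the friction is too weak.**

Since $r_b<\frac p{\beta-2}$, we can choose $\bar p<p$ close to $p$, then $q\in(\beta,\bar p)$ close to $\beta$, then $\varrho$, so that

$$\max\Big\{\frac{2bq}{q+2},\frac q{q-2}\Big\}<\varrho<\frac{\bar p}{\beta-2}<\frac{2q}{q-2}.\tag{4.9}$$

Take $f$ from (4.7). For an orbit of $f$, put

$$e_n=f(y_n)+\tfrac12\|y_n-y_{n-1}\|^2,\qquad\omega_n=e_n^{1/2-1/q}.$$

Thus $\omega_n$ is the order of magnitude of the oscillation frequency.

**Lemma 4.4 (Slow decay).** *There is $\epsilon_1>0$, independent of $\kappa$, such that if $m\omega_m\ge1/\epsilon_1$ and $e_i\le\epsilon_1$ for $m\le i\le n$, then*

$$e_n\ge\tfrac12\min\{1,m^\varrho e_m\}\,n^{-\varrho}.$$

To prove assertion 1, we assume that $\mathrm{Err}_n(\gamma,R)\to0$ and construct a non-convergent orbit, which is a contradiction. The assumption is used only at the two places marked (S1) and (S2). Step 6 obtains both without it under the hypothesis of assertion 2.

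*Step 1: a slow orbit.* By (4.9), $b<\frac{q+2}{q-2}$. By Lemmas B.2(a) and B.1(a), for every small $u_0>0$ the orbit of $f$ from rest at $(u_0,0)$ satisfies $m\omega_m>1/\epsilon_1$ at some time $m$. Moreover $m\to\infty$ as $u_0\to0$. We can therefore fix $u_0\le R/2$ so small that:

> **(S1)** The orbits of $f$ from rest at $(u_0,w_0)$, with $|w_0|\le u_0$, satisfy $e_n\le\epsilon_1$ for $n\ge m$, and $e_n\to0$ uniformly in $w_0$.

Lemma 4.4 now gives, uniformly for small $w_0$ and with some $c_1>0$,

$$e_n\ge c_1n^{-\varrho}\quad(n\ge m),\qquad\omega_n\to0,\qquad n\omega_n\to\infty.\tag{4.10}$$

*Step 2: the half-period map.* Let $\kappa$, $a$, $P$, $\mu$, $\chi$ and $W^\pm$ be as in Lemma B.3. Interpolate positions and velocities $y_n-y_{n-1}$ affinely in $n$. By (4.10) and Lemma B.1(b), at late times $u$ oscillates like a rescaled copy of $a$, as long as $w$ is relatively small.

Let $n_j$ be the successive real zeros of $u$, from some late one on. They are transversal, so they depend continuously on the data. Define $U_j$ and $h_j$ by requiring that $h_j^2=cU_j^{q-2}$ and that $U_jh_j$ be the speed of $u$ at $n_j$. Writing $w'$ for the velocity of $w$, define $\xi_j^\pm$ by

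$$(-1)^j\Big(\frac w{U_j},\frac{w'}{U_jh_j}\Big)\Big|_{n_j}=\xi_j^+(1,\chi)+\xi_j^-(1,-\chi),\qquad|\xi_j|=|\xi_j^+|+|\xi_j^-|.$$

The recursion for $w$ is linear in $w$ once its coefficient $c\kappa(u^2+\kappa w^2)^{q/2-1}$ is given. So Lemma B.1(b) shows that, as $\max\{h_j,\frac1{n_jh_j},|\xi_j|\}\to0$,

$$h_j(n_{j+1}-n_j)\to P,\qquad\frac{U_{j+1}}{U_j}\to1,\qquad\xi_{j+1}^\pm=\mu^{\pm1}\xi_j^\pm+o(|\xi_j|).\tag{4.11}$$

In the same limit, for $n_j\le n\le n_{j+1}$ and $t=h_j(n-n_j)$,

$$(-1)^jw_n/U_j=\xi_j^+W^+(t)+\xi_j^-W^-(t)+o(|\xi_j|).\tag{4.12}$$

Fix $\vartheta\in(0,1]$. When the errors are small enough, (4.11) has two consequences.

- **(C1)** Each cone $\pm\xi^+>\vartheta|\xi^-|$ is mapped into itself. In it, $|\xi_j^+|$ and $U_j|\xi_j^+|$ grow by a factor at least $\sqrt\mu$, and $|\xi_{j+1}^-/\xi_{j+1}^+|\le\mu^{-1}|\xi_j^-/\xi_j^+|+o(1)$.
- **(C2)** If $|\xi_j^+|\le\vartheta|\xi_j^-|$, then $|\xi_j^-|$ and $U_j|\xi_j^-|$ shrink by a factor at least $\sqrt\mu$.

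*Step 3: an instability that appears late.* The orbit $(u_n,0)$ does not depend on $\kappa$. Let $\zeta_n=\partial w_n/\partial w_0$ at $w_0=0$, and put $\pi_n=\prod_{1\le i<n}\alpha_i^{-1}\asymp n^b$. Then $\zeta_0=\zeta_1=1$, and

$$\pi_{n+1}(\zeta_{n+1}-\zeta_n)-\pi_n(\zeta_n-\zeta_{n-1})=-\kappa\,c\,\pi_{n+1}|u_n|^{q-2}\zeta_n .$$

Step 2 applies to $\zeta$ in place of $w$, with no smallness condition on $|\xi_j|$. Take $\vartheta=1$, and suppose that $\zeta$ avoids the cones of (C1) for all large $j$. By (C2), it decays geometrically in $j$. By (4.9)–(4.11), $n_j$ grows at most polynomially in $j$. So $\zeta_n$ decays faster than any power of $n$.

Summation by parts shows that two such solutions, for distinct values of $\kappa$, are orthogonal for the weights $\pi_{n+1}|u_n|^{q-2}$. This decay can therefore occur for only countably many $\kappa$. Fix any other $\kappa$ allowed by Lemma B.3.

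For all small $w_0\ne0$, the nonlinear orbit then lies in a cone of (C1) at some fixed late index. Given a large integer $k$, let $M$ be the first subsequent index with $|\xi_M^+|\ge1/k$. Put $U=U_M$ and $h=h_M$. Choose the sign of $w_0$ so that $\eta=w(n_M)/U$ is positive. As $w_0\to0$ we have $M\to\infty$, so we may also require $U\le e^{-k}$.

From here on, limits refer to $k\to\infty$. By (C1), $\xi_M^-/\xi_M^+\to0$ and $\eta\asymp1/k$. By (C1), (4.12) and the bound $|W^+|\le1$ on $(-\infty,0]$,

$$|w_n|\le\big(\mu^{-1}+o(1)\big)\eta U\qquad(n\le n_{M-1}).\tag{4.13}$$

*Step 4: the impact.* Let $\Lambda$ and $I=[\ell_1,\ell_2]$ be as in Lemma B.3(b). For $\ell\in I$, take the last term of (4.5) to be

$$\Lambda h^2(\eta U)^{2-\beta}\,(w-\eta z-\ell\eta U)_+^\beta .\tag{4.14}$$

Its coefficient $c\Lambda\eta^{2-\beta}U^{q-\beta}$ tends to $0$. Start with $z_0=0$ and $\psi=\psi_0$. By (4.13), the new term is inactive up to time $n_{M-1}$.

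Use the variables $t=h(n-n_M)$, $W=w/(\eta U)$ and $Z=z/(\eta^2U)$. By Lemma B.1(b), the orbit converges on $[-P,P]$, uniformly in $\ell$, to the solution of

$$\ddot W+\kappa|a|^{q-2}W=-\beta\Lambda(W-\ell)_+^{\beta-1},\qquad\ddot Z=\beta\Lambda(W-\ell)_+^{\beta-1},$$

which equals $(W^+,0)$ before the contact. Put $N=\lceil n_{M+1}\rceil$. By Lemma B.3(b),

$$v=z_N-z_{N-1}\asymp\eta^2U^{q/2},\qquad|z_n|=O(\eta^2U)\quad(n\le N).$$

Set $B=\eta U$ and $A=U^{q/\bar p}$, so that $B/A\to0$. By (4.10), $N\gtrsim U^{-q/\varrho}$. Since $U$ is smaller than any power of $\eta$,

$$\frac{A^p}{v^2}\asymp\eta^{-4}A^{p-\bar p}\to0,\qquad\frac{v^2}{B^\beta}\asymp\eta^{4-\beta}U^{q-\beta}\to0,$$

$$\frac1{NA^{\beta-2}}\lesssim U^{q/\varrho-q(\beta-2)/\bar p}\to0,\qquad\frac A{Nv}\asymp\frac{\eta^{-2}A^{\beta-1-\bar p/2}}{NA^{\beta-2}}\to0 .$$

So for $k$ large, Lemma 4.3 supplies a function $\psi_\ell$ for each $\ell\in I$. We use it in (4.5).

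*Step 5: no second impact.* For $n\ge N$, continue $y_n$ as an orbit of $f$ alone. This sequence depends continuously on $\ell$. By Lemma B.3(b),

$$U_{M+1}|\xi_{M+1}^-|\le\big(\mu^{-3/4}+o(1)\big)\eta U .$$

By the same lemma, if $\vartheta$ is small, then $\xi_{M+1}$ lies in opposite cones of (C1) for $\ell=\ell_1$ and $\ell=\ell_2$.

Consider the stretch of time after $N$ that ends when some $\xi_j$ first lies in one of these cones. Suppose that (4.11) and (4.12) are in force there. Then (C2) gives $|\xi_j|=O(\eta)$ and, for $\vartheta$ small, $|w_n|\le\mu^{-1/2}\eta U$. Since $z_n\ge-2\eta U$ and $\ell>\mu^{-1/4}$, the term (4.14) stays inactive. Thus $y_n$ is part of a true orbit of a member of $\mathcal F$, started from rest within distance $R$. Consequently:

> **(S2)** On this stretch, $\sup e_n\to0$ as $k\to\infty$.

Lemma 4.4, started at time $N$, then gives $\inf n\omega_n\to\infty$ on the stretch. So the conditions for (4.11) and (4.12) pass from each $j$ to the next. By induction, all these statements hold on the whole stretch.

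For each of the two cones, consider the set of $\ell\in I$ for which $\xi_j$ reaches that cone first. By continuity and (C1), these two sets are open. They are disjoint and nonempty, so some $\ell\in I$ belongs to neither.

For this $\ell$ the stretch never ends, and $z_n$ is the orbit of Lemma 4.3. Hence $\gamma F(x_n)\ge cA^p/p$ infinitely often. This proves assertion 1.

*Step 6: assertion 2.* Let $b\ge\frac{\beta+2}{2(\beta-2)}$. Then $\frac{2bq}{q+2}>\frac q{q-2}$. So Lemma 4.2(a) applies to $f$, with both orders equal to $q$ and with some $\rho>\frac q{q-2}$. Dividing an orbit of $f$ by a number $S$ turns the unit step into the step $S^{q-2}$.

Take $S$ to be a large fixed multiple of $u_0$. For small $u_0$, (4.2) and Lemma 4.2(a) give (S1), together with $e_n=O(n^{-\rho})$. It follows that $Nh^2\to0$, while $Nh\to\infty$ by (4.10). Now take $S$ to be a large fixed multiple of $U$, and start Lemma 4.2(a) at time $N$. This gives (S2). Steps 1–5 therefore produce a non-convergent orbit without any assumption on $\mathrm{Err}_n$. $\square$

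## A Proofs of the lemmas of Section 4

*Proof of Lemma 4.1.* Since $v_{n+1}=\alpha_nv_n-\gamma g_n$,

$$\frac{\|v_{n+1}\|^2}{2\gamma\alpha_n}=\frac{\alpha_n\|v_n\|^2}{2\gamma}-\langle g_n,v_n\rangle+\frac\gamma{2\alpha_n}\|g_n\|^2 .$$

Convexity gives $F(x_n)-F(x_{n-1})\le\langle g_n,v_n\rangle$. Also $\alpha_n^{-1}-\alpha_{n+1}\ge2bs_{n+1}$. Hence

$$H_{n+1}-H_n\le-\frac{bs_{n+1}}\gamma\|v_{n+1}\|^2+\frac{(1+b)\gamma}2\|g_n\|^2 .$$

Since $\|g_n\|^2\le2LH_{n+1}$, this gives (4.2). Next,

$$J_{n+1}=\alpha_nJ_n+\frac{\|v_{n+1}\|^2}\gamma-\langle g_n,x_n\rangle,\qquad s_{n+1}\alpha_n-s_n=-(1+b)s_ns_{n+1}.$$

By Section 2, $\gamma\|g_n\|^2\le C\theta_ns_{n+1}\langle g_n,x_n\rangle$. Therefore

$$E_{n+1}-E_n\le-s_{n+1}\Big(\frac{b-\lambda}\gamma\|v_{n+1}\|^2+\lambda(1-C\theta_n)\langle g_n,x_n\rangle\Big)+\frac{C|J_n|}{n^2}.$$

Now $2(b-\lambda)=\lambda\sigma$ and $\langle g_n,x_n\rangle\ge\sigma F(x_n)$. So the expression in parentheses is at least $\lambda\sigma(1-C\theta_n)H_{n+1}$. Substituting $H_{n+1}=E_{n+1}-\lambda s_{n+1}J_{n+1}$ in the main term gives (4.3). $\square$

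*Proof of Lemma 4.2.* Use $\sigma=\beta$ in case (a) and $\sigma=1$ in case (b). In both cases $\rho<\lambda\sigma$ and $\rho\le r_p$. The hypotheses give $m\ge\epsilon_0^{-2}$ and $\gamma\le\epsilon_0^3$. Put $\bar H_n=\eta(m/n)^\rho$. Since $\bar H_n^{-1/r_p}\le Cn/m$, (4.1) shows that

$$H_n\le3\bar H_n\quad\Longrightarrow\quad|J_n|/n\le C\sqrt{\epsilon_0}\,\bar H_n.\tag{A.1}$$

We prove by induction that $E_n\le\bar H_n$ and $H_n\le2\bar H_n$. By (A.1), this holds at $n=m$. Assume it at $n$. By (4.2), $H_{n+1}\le3\bar H_{n+1}$.

In case (a), it follows that $\|x_n\|\le\frac12$ and $\theta_n\le C\gamma n(m/n)^{\rho(\beta-2)/p}\le C\epsilon_0$. In case (b), $\theta_n\le\epsilon_0$ directly. So (4.3) and (A.1) give

$$(1+\lambda\sigma s_{n+1})E_{n+1}\le\Big(\big(1+\tfrac1n\big)^\rho+\frac{C\sqrt{\epsilon_0}}n\Big)\bar H_{n+1}.$$

For $\epsilon_0$ small, this yields $E_{n+1}\le\bar H_{n+1}$. Then (A.1) gives $H_{n+1}\le2\bar H_{n+1}$. $\square$

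*Proof of Lemma 4.3.* The symbols $o$ and $\ll$ refer to $\epsilon\to0$. All estimates are uniform in $n\ge N$ and in the parameter $a$ introduced below.

*Choice of scales.* By (4.8), $v\ll B$ and

$$\max\{A/N,\ v^2/B\}\ll\min\{v,\ A^{\beta-1}\}.$$

So we can choose forces $G$ and $G'$ with

$$\frac AN\ll G\ll\min\{v,A^{\beta-1}\},\qquad\frac{v^2}B\ll G'\ll\min\{G,B^{\beta-1}\}.$$

Then $A^{p-1}\ll G'$, and $\Theta:=GA/v^2\gg G/G'\gg1$. Put $\varsigma=\sqrt{Gv}$, so that $G\ll\varsigma\ll v$.

The orbit of $\psi_0$ crosses $A$ with a speed $v_A\sim v$, by the flight estimate below. Changing $G$ by a factor $1+o(1)$, we arrange that $2v_A/G=k+\frac12$ for an integer $k$.

*The potential.* For $a\in[A,A+3v]$, put $a_1=(1+\frac1\beta-\frac1p)a$. On $[0,\infty)$, define the continuous nondecreasing function $\psi'$ as follows:

- it equals $\psi_0'$ on $[0,a]$;
- it is affine on the *ramp* $[a,a+\varsigma]$;
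- it equals $G$ on the *plateau* $[a+\varsigma,a_1]$;
- it equals $\max\{G(z/a_1)^{\beta-1},cz^{p-1}\}$ on $[a_1,1]$, and is constant afterwards.

Define $-\psi'(-z)$ in the same way, with $(B,G')$ in place of $(a,G)$, and set $\psi(0)=0$. Then $\psi\ge\psi_0$ on $[-1,1]$, and $\psi'$ is $cp$-Lipschitz.

On $[a,a_1]$ we have $\psi(z)\le(\frac ap+z-a)\psi'(z)\le z\psi'(z)/\beta$. On $[a_1,1]$ the ratio $\psi'/z^{\beta-1}$ is nondecreasing, and hence so is $z\psi'-\beta\psi$. The left side is similar, so $H(\beta)$ holds. It remains to choose $a$.

*Flights.* A round trip at speed $\sim v$ takes $O(A/v)$ steps. During it, friction changes the velocity by $O(A/N)=o(G)$ in total. Write $v_n=z_n-z_{n-1}$. In $[-B,a]$,

$$v_{n+1}^2-v_n^2=-\big(\psi_0'(z_n)+(1-\alpha_n)v_n\big)(v_n+v_{n+1}).$$

Summing gives a Riemann sum of the monotone function $\psi_0'$, with error $O(vA^{p-1})=o(Gv)$. So during one passage,

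$$(\text{speed})^2+2\psi_0(z)\ \text{ is constant up to }o(Gv).\tag{A.2}$$

In particular the speed remains $\sim v$. If the speed at level $a$ is $\bar v$, the number of steps in the passage is

$$\int_{-B}^a\big(\bar v^2+2\psi_0(a)-2\psi_0(z)\big)^{-1/2}dz+o(\Theta).\tag{A.3}$$

*Bounces.* Suppose the orbit enters a wall of force $G_0\in\{G,G'\}$ with speed $v'\sim v$. Let $d_1,d_2,\dots$ be its successive depths beyond the start of the ramp, so that $0<d_1\le v'$. Only $d_1$ can lie in the ramp on the way in. Until the orbit comes back to the ramp,

$$d_{i+1}-d_i=v'-iG_0+O(G_0)+o(G).$$

The depth is $O(v^2/G_0)=o(B)$, so the orbit never passes the plateau. It comes back after $2v'/G_0+O(G/G_0)$ steps, with speed $v'+O(G_0)+o(G)$. It then meets the ramp at most once more.

Thus the left wall changes the speed by only $o(G)$. By (A.2), an orbit leaving the right wall returns to it with the same speed, up to $o(G)$.

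At the right wall, put $D=2v'/G$, and suppose that $D\in[k+\frac14,k+\frac34]$. Write $d_1=\tau v'$. If $\tau\in[\frac18,\frac78]$, the ramp is skipped on the way in. So, for $i=k+O(1)$ and as long as $d_1,\dots,d_i$ lie on the plateau,

$$d_{i+1}=\tau v'+iv'-\tfrac{i(i+1)}2G+o(v)=v'\big(\tau+D-i-1+o(1)\big).$$

Exactly $k$ iterates lie in the wall when $\tau=\frac18$, and exactly $k+1$ when $\tau=\frac78$. In both cases none lies in the ramp. Write the exit speed as $\frac G2D_{\rm out}$. Then

$$\begin{aligned}\tau=\tfrac18:&\quad D_{\rm out}=2k-D+o(1)<k,\\ \tau=\tfrac78:&\quad D_{\rm out}=2k+2-D+o(1)>k+1.\end{aligned}\tag{A.4}$$

*Nested intervals.* Define crossing times of the level $a$, and the speeds at these times, by interpolating $(z_n,v_{n+1})$ affinely. They are then continuous in $a$, and the speeds differ from those above by $o(G)$. Let $T_j(a)$ be the $j$-th upward crossing time.

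We construct nested compact intervals $I_j$ with two properties: the $j$-th arrival has $D\in[k+\frac14,k+\frac34]$ for all $a\in I_j$, and $T_j(I_j)$ has length at least $2$. By the choice of $G$, we can take $I_1=[A,A+3v]$.

Given $I_j$, choose a subinterval on which the range of $T_j$ is exactly $[m-\frac78,m-\frac18]$ for some integer $m$. There $\tau=m-T_j$. By (A.4), there is a further subinterval $I_{j+1}$ on which the range of $D_{\rm out}$ is exactly $[k+\frac13,k+\frac23]$. The next arrival then has $D\in[k+\frac14,k+\frac34]$.

Compare two parameters in $I_{j+1}$ that give the extreme values of $D_{\rm out}$.

- Their departure times differ by $O(1)$.
- Their left bounces differ in duration by $O(G/G')=o(\Theta)$.
- Their speeds differ by $G/6$. By (A.3), their total flight times differ by $(1+o(1))\frac{(A+B)G}{3v^2}\ge\frac\Theta4$.

So $T_{j+1}(I_{j+1})$ has length at least $2$. Any $a\in\bigcap_jI_j$ proves the lemma. $\square$

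*Proof of Lemma 4.4.* Write $v_i=y_i-y_{i-1}$ and $g_i=\nabla f(y_i)$. Square the identity $\alpha_iv_i=v_{i+1}+g_i$ and use convexity. This gives

$$e_{i+1}-e_i\ge-\frac bi\|v_i\|^2-\frac12\|g_i\|^2,\qquad\|g_i\|^2\le C\omega_i^2e_i .$$

In particular $e_{i+1}\ge0.9\,e_i$ if $\epsilon_1$ is small. The quantity $Q_i=\langle y_{i-1},v_i\rangle$ satisfies

$$Q_{i+1}=\alpha_iQ_i+\alpha_i\|v_i\|^2-qf(y_i),\qquad|Q_i|\le Ce_i/\omega_i .$$

So $\tilde e_i=e_i+\frac{2b}{q+2}\frac{Q_i}i$ obeys

$$\tilde e_{i+1}-\tilde e_i\ge-\frac{e_i}i\Big(\frac{2bq}{q+2}+Ci\omega_i^2+\frac C{i\omega_i}\Big).$$

Put $\hat e_i=i^\varrho e_i/\min\{1,m^\varrho e_m\}$, so that $\hat e_m\ge1$. Suppose that $\hat e_i\in[0.4,1]$. By (4.9), both $i\omega_i^2$ and $1/(i\omega_i)$ are then as small as we wish when $\epsilon_1$ is small. Hence $|\tilde e_i-e_i|\le e_i/10$ and $(i+1)^\varrho\tilde e_{i+1}\ge i^\varrho\tilde e_i$.

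Each excursion of $\hat e_i$ below $1$ starts at a value of at least $0.9$. By induction, it stays above $0.9\cdot0.9/1.1>\frac12$. $\square$

## B General lemmas

**Lemma B.1.** *Let $\Phi$ be coercive and of class $C^2$. Consider (1.4) for $\Phi$ with step $h^2\to0$, and let $X_n=(x_n,(x_n-x_{n-1})/h)$.*

*(a) Start from rest at a fixed point. Then $X_n-(x(nh),\dot x(nh))\to0$ uniformly for bounded $nh$, where $x$ solves (1.3). The same holds from convergent data at a time $m$ with $mh\to t_1>0$.*

*(b) Suppose that $mh\to\infty$ and that $X_m$ converges. Then the same convergence holds for bounded $(n-m)h$, towards the solution of $\ddot x+\nabla\Phi(x)=0$. The force may be replaced by one that converges locally uniformly, provided the limit problem has a unique solution.*

*Proof.* Stop the sequence when it leaves a large ball. Away from $t=0$, the recursion is an Euler-type scheme with friction coefficient $b/((n+b)h)$. From rest it reads

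$$\frac{x_{n+1}-x_n}h=-h\sum_{i=1}^n\alpha_{i+1}\cdots\alpha_n\,\nabla\Phi(x_i).$$

The products lie in $[0,1]$, and tend to $(s/t)^b$ when $ih\to s>0$ and $nh\to t$. In each case the interpolated orbits are equicontinuous, and every limit solves the integral form of the stated equation. Uniqueness identifies the limit and removes the stopping. $\square$

The limit systems in Steps 2 and 4 are triangular: one solves for $u$, then $w$, then $z$. Their solutions are therefore unique.

**Lemma B.2.** *Let $q>2$, and let $\ddot\varphi+\frac bt\dot\varphi+|\varphi|^{q-2}\varphi=0$, with $\varphi(0)=1$ and $\dot\varphi(0)=0$. Put $e=\frac12\dot\varphi^2+\frac1q|\varphi|^q$.*

*(a) If $b<\frac{q+2}{q-2}$, then $t\,e(t)^{1/2-1/q}$ is unbounded.*

*(b) If $b\ge\frac{q+2}{q-2}$, then $\varphi$ is positive and strictly decreasing, and $\varphi,\dot\varphi\to0$.*

*Proof.* We use the classical Pohozaev identity. The function $\mathcal P=t^{b+1}e+\frac{b-1}2t^b\varphi\dot\varphi$ vanishes at $0$ and satisfies

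$$\dot{\mathcal P}=\frac{q-2}{2q}\Big(\frac{q+2}{q-2}-b\Big)t^b|\varphi|^q .$$

In case (a), $\mathcal P$ is positive and increasing. If $t\,e^{1/2-1/q}$ were bounded, then $\mathcal P=O(t^{b+1-2q/(q-2)})$ would tend to $0$, a contradiction.

In case (b), $\mathcal P\le0$, that is, $\frac{b-1}2\varphi\dot\varphi\le-te<0$. Hence $\varphi>0$ and

$$\frac{2t\varphi^{q-1}}{q(b-1)}\le-\dot\varphi\le\frac{(b-1)\varphi}t .$$

The conclusions follow. $\square$

The next lemma concerns the transverse instability of straight oscillations in a homogeneous potential. This instability is classical [18]. We prove the finer properties that we need.

Let $q>2$, and let $a$ solve $\ddot a=-|a|^{q-2}a$ with $a(0)=0$ and $\dot a(0)=1$. Let $P$ be its first positive zero, so that $a(t+P)=-a(t)$.

**Lemma B.3.** *For all $\kappa$ in some interval $(\kappa_0,q-1)$ with $\kappa_0>1$, the following holds.*

*(a) There are $\mu>1$, $\chi>0$ and solutions $W^\pm$ of $\ddot W+\kappa|a|^{q-2}W=0$ such that*

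$$W^\pm(0)=1,\qquad\dot W^\pm(0)=\pm\chi,\qquad W^\pm(t+P)=-\mu^{\pm1}W^\pm(t),\qquad W^-(t)=W^+(-t),$$

*and $|W^+(t)|<1$ for all $t<0$.*

*(b) There are $\Lambda>0$ and $I=[\ell_1,\ell_2]\subset(\mu^{-1/4},\infty)$ with the following property. For $\ell\in I$, let $W$ solve*

$$\ddot W+\kappa|a|^{q-2}W=-\beta\Lambda(W-\ell)_+^{\beta-1}$$

*with the data of $W^+$ at $t=-P$. Then $\{t\in[-P,P]:W(t)\ge\ell\}$ is an interval of positive length contained in $(-P,P)$. After this interval, $W=A^+(\ell)W^++A^-(\ell)W^-$, where*

$$|A^-(\ell)|<\mu^{1/4},\qquad A^+(\ell_1)<0<A^+(\ell_2).$$

*Proof.* (a) Let $\phi_1,\phi_2$ be the solutions with data $(1,0)$ and $(0,1)$ at $t=0$. The coefficient is even and $P$-periodic. So the monodromy matrix over $[0,P]$ is $-\left(\begin{smallmatrix}m_0&m_1\\m_2&m_0\end{smallmatrix}\right)$, where

$$m_0=1-2\phi_1\dot\phi_2,\qquad m_1=-2\phi_2\dot\phi_2,\qquad m_2=-2\phi_1\dot\phi_1,$$

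all evaluated at $P/2$ [10, Chapter 1].

For $\kappa=q-1$ we have $\phi_1=\dot a$. It is positive on $[0,P/2)$ and vanishes at $P/2$ with negative slope. The Wronskian identity then gives $\phi_2>0$ on $(0,P/2]$. Since

$$\frac d{dt}(\dot\phi_2a-\phi_2\dot a)=-(\kappa-1)|a|^{q-2}a\phi_2<0$$

there, we get $\dot\phi_2(P/2)<0$.

For $\kappa$ slightly smaller, Sturm comparison gives $\phi_1(P/2)>0$. So $m_0>1$, $m_1$ stays above a positive constant, and $0<m_2\to0$ as $\kappa\uparrow q-1$. Put

$$\chi=\sqrt{m_2/m_1},\qquad\mu=m_0+m_1\chi,\qquad W^\pm=\phi_1\pm\chi\phi_2 .$$

These satisfy the displayed relations.

As $\kappa\uparrow q-1$, $W^+\to\dot a$ uniformly on $[-P,P]$, where $\dot a$ attains its maximum $1$ only at $0$. Near $0$ the function $W^+$ is concave, so $W^+(t)\le1+\chi t$ there. Hence $W^+<1$ on $[-P,0)$, and

$$\max_{[0,P]}W^+\le1+o(\chi)<\mu .$$

The last bound gives $W^+(t)=-W^+(t+P)/\mu>-1$ on $[-P,0)$. The Floquet relation extends $|W^+|<1$ to all $t<0$.

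(b) First replace the wall by an elastic reflection at level $\ell$, with $\ell$ near $1$. By (a), the reflection occurs at a time $t_\ell$ near $0$ that has the sign of $\ell-1$. Taking the Wronskian with $W^-$ just after the reflection gives

$$2\chi A^+(\ell)=-\frac d{dt}(W^+W^-)(t_\ell)=\big(-2\phi_1\dot\phi_1+2\chi^2\phi_2\dot\phi_2\big)(t_\ell),$$

which has the sign of $t_\ell$. For $\ell=1$, the reflected solution is $W^-$, which stays below $1$ for $t>0$. So on a short interval $I$ around $1$, there is no second contact, and $A^\pm$ satisfy the stated inequalities.

Fix $I$ and let $\Lambda\to\infty$. The impact is transversal. The contact lasts $O(\Lambda^{-1/\beta})$, and during it $\frac12\dot W^2+\Lambda(W-\ell)_+^\beta$ changes by $O(\Lambda^{-1/\beta})$. So the data at the end of the contact converge to those of the elastic reflection, uniformly on $I$. Every large $\Lambda$ therefore has the required properties. $\square$
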